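# Indexability of bidirectional restless bandits on forests

Claude

*Autonomous unpublished manuscript*

**Abstract.** Glazebrook, Hodge and Kirkbride studied restless bandits on a finite line which move down when active and climb at most one step when passive. They proved indexability, under the average cost criterion, when resource consumption falls as the activation threshold rises. We replace the line by any forest order, which admits branching, jumps and, in the extreme case, arbitrary transitions. For finite communicating projects which respect the order, monotone policies are optimal. If these policies are unichain, a condition consisting of one linear programme per state guarantees indexability for all costs. The theorem for the line is a corollary. If each monotone policy is irreducible on the states it leaves open, falling resource consumption is necessary and sufficient for indexability for all costs, and our condition characterises the strict case. We deduce indexability for a class of imperfect repair rules, with constant resource requirement and unichain deterioration. For general finite projects we show that deciding indexability for all costs is coNP-hard.

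*Keywords:* Imperfect repair; indexability; linear programming; monotone policy; restless bandit; Whittle index

*2020 Mathematics Subject Classification:* Primary 90C40; Secondary 90B25, 90C60

## 1. Introduction

Gittins [7] solved the discounted multiarmed bandit problem by attaching an index to each project. Whittle [18] allowed passive projects to evolve and obtained an index from a Lagrangian relaxation in which activation is charged for. His index exists only when the project is *indexable*, meaning that the optimal passive set grows with the charge.

Glazebrook, Hodge and Kirkbride [9] established indexability for *descendant* projects with state-dependent resource requirements. Such a project lives on $\{0,\dots,N\}$, never moves up when active, and moves up by at most one step when passive. Their Theorem 1 states that it is indexable if the resource rate of a threshold policy decreases with the threshold. Nothing is asked of the costs, but the line and the skip-free dynamics are essential to the proof. When they allow passive jumps, they require perfect renewal and convex costs.

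Ayesta *et al.* [2] also work with thresholds on a line. Niño-Mora's approach through partial conservation laws [12], [13], recently developed for real intervals [14], requires positive marginal workloads and a monotonicity condition which involves the costs. Akbarzadeh and Mahajan [1] give sufficient conditions for discounted projects. These cover, for all costs, projects whose active action draws the new state from a fixed law. Gast *et al.* [6] test a unichain project with given costs, under a stronger definition which also constrains the actions at transient states.

In Section 3 we extend the theorem of [9] to finite communicating projects ordered by a forest. Our main result, Theorem 1, gives indexability for all costs when the monotone policies are unichain and a linear condition holds. Corollary 1 reduces the condition to explicit inequalities, and on a line it is exactly [9, Theorem 1(i)]. Under an irreducibility assumption, Theorem 2 gives a necessary and sufficient condition and constructs the indices.

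In Section 4 we take the order to be trivial. Theorem 3 treats arbitrary unichain deterioration with a class of state-dependent imperfect repairs, mainly for constant resource requirements. Theorem 4 shows that an efficient exact criterion cannot cover all projects unless $\mathrm P=\mathrm{NP}$, even when every policy is unichain.

Two ingredients have precedents. Skip-free decision processes on trees were studied by Collins [4]. For the trivial order, our linear condition is a relative of the conditions for monotone pivoting in linear complementarity problems with hidden Minkowski matrices [11], [15], and we claim no novelty for that idea. With a nontrivial order, the condition disregards the states which a policy shuts off. Example 1 shows that this is needed even to recover [9]. Throughout we use the definition of indexability in [9] and finite state spaces.

## 2. Projects, charges, and indexability

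A project $P$ has a finite state space $\Omega$, active and passive transition matrices $p^a,p^b$, real costs $C^a,C^b$, and a resource requirement $R\ge0$ for activation. All projects are assumed *communicating*: each state can be reached from each other under some sequence of actions.

We identify a stationary policy with its passive set $A\subseteq\Omega$. Its long-run cost and resource rates from $x$ are $C^A(x)$ and $R^A(x)$. If $A$ is unichain, that is, has one recurrent class, we omit $x$ and write $\mu^A$ for its stationary distribution. A policy is *optimal for* $P(W)$ if it minimises $C^A(x)+WR^A(x)$ for every $x$.

**Definition 1.** The project is *indexable* if there are optimal policies $A(W)$, $W\in\mathbb R$, which increase with $W$. The index of $x$ is then $\inf\{W:x\in A(W)\}$. It is *indexable for all costs* if this holds for every $C^a,C^b$. It is *stably indexable* if $R>0$ and it is indexable for all costs for every resource function in a neighbourhood of $R$.

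Given $W$, a number $g$ and a function $h$, define the slacks
$$s(\cdot,a)=C^a+WR-g+p^ah-h,\qquad s(\cdot,b)=C^b-g+p^bh-h .$$
On any recurrent class of a policy, the total cost rate is $g$ plus the stationary mean of the slack. For a communicating project, some $(g,h)$ solves the optimality equation $\min\{s(x,a),s(x,b)\}=0$, $x\in\Omega$; see [16, Chapters 8 and 9]. A policy which uses only actions of zero slack for such a solution is *conserving*.

For the resource alone we put
$$u=R-g+p^ah-h,\qquad v=g+h-p^bh. \tag{1}$$
For every unichain $A$ and every $(g,h)$,
$$R^A-g=\sum_{x\notin A}\mu^A(x)u(x)-\sum_{x\in A}\mu^A(x)v(x). \tag{2}$$

The *potential* of a unichain policy $A$ is the pair $(g,h)$ with $v=0$ on $A$ and $u=0$ off $A$. It is unique up to a constant in $h$, has $g=R^A$, and on a closed set of states is determined by the equations on that set. We write $u^A$ for the corresponding $u$; on $A$ it is the marginal workload of [13]. A randomised unichain policy has a potential too, with $tu=(1-t)v$ at a state activated with probability $t$. Normalised potentials depend continuously on the data as long as the policy remains unichain.

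Suppose that a unichain policy $A'$ agrees with $A$ on its own recurrent class, except that it is active at $x\in A$. Then (2) gives
$$R^{A'}-R^A=\mu^{A'}(x)\,u^A(x). \tag{3}$$

We record two elementary facts for later use.

**Lemma 1.** *Suppose that some state $o$ is accessible from every state under every policy. For any costs there are $-\infty=W_0<W_1<\dots<W_{n+1}=\infty$ and policies $A_0,\dots,A_n$ such that $A_i$ is conserving for all real $W\in[W_i,W_{i+1}]$. If $i<n$, $x\in A_i$ and $u^{A_i}(x)>0$, then $x\in A_{i+1}$.*

*Proof.* Two solutions of the optimality equation have the same $g$. Their difference $h-h'$ is subharmonic under a policy conserving for $h'$, so it attains its maximum at $o$. By symmetry it is constant. The slacks therefore depend on $W$ only.

Setting the slacks used by a policy $A$ to zero gives a pair $(g,h)$ which is affine in $W$, with slope the potential of $A$. Thus $A$ is conserving on a closed interval, and finitely many such intervals cover $\mathbb R$. On $[W_i,W_{i+1}]$ the slack $s(x,a)$ is nonnegative and has slope $u^{A_i}(x)$. If this slope is positive, then $s(x,a)>0$ at $W_{i+1}$, and so $x\in A_{i+1}$. ∎

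**Lemma 2.** *Let $A$ and $A'=A\setminus\{x\}$ be unichain, with $x\in A$ recurrent under both. If $R^{A'}<R^A$, then $P$ is not indexable for all costs.*

*Proof.* Give cost $0$ to every state–action pair used by $A$ or $A'$, and cost $1$ to the rest. For small $|W|$, a recurrent class of an optimal policy uses only pairs of cost $0$. It is therefore the recurrent class of $A$ or of $A'$, with the same actions. Comparing $WR^A$ with $WR^{A'}$, we see that every optimal policy is passive at $x$ for small negative $W$ and active at $x$ for small positive $W$. ∎

## 3. Bidirectional bandits on forests

A *forest order* on $\Omega$ is a partial order $\preceq$ for which each set $\Gamma(x)=\{y:y\prec x\}$ is totally ordered. We call its elements the *gates* of $x$. Put
$$\bar\Gamma(x)=\Gamma(x)\cup\{x\},\qquad U(x)=\{y:y\succ x\}.$$
The *children* of $x$ are the minimal elements of $U(x)$.

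**Definition 2.** The project is *descendant* for $\preceq$ if

- (G1) $p^a(x,y)>0$ implies $\Gamma(y)\subseteq\Gamma(x)$;
- (G2) $p^b(x,y)>0$ implies $\Gamma(y)\subseteq\bar\Gamma(x)$;
- (G3) the chain $p^a$ can reach a minimal state from every state.

For the usual order on $\{0,\dots,N\}$, these conditions and communication are equivalent to (D1)–(D3) of [9]. The reversed order gives the ascendant projects of that paper. For the trivial order, in which no two states are comparable, every project is descendant. In between, the state space may branch, and transitions among the children of a state are unrestricted.

We shall repeatedly use two consequences of (G1) and (G2). The set $U(y)$ can be entered only by a passive step from $y$. Any step out of $U(y)$ ends at a state $z$ with $\Gamma(z)\subseteq\Gamma(y)$.

### 3.1. Optimality of monotone policies

A policy $B$ is *monotone* if it is a down-set. Its *open states* and its *boundary* are
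$$E(B)=\{y:\Gamma(y)\subseteq B\},\qquad \partial B=E(B)\setminus B .$$
The sets $U(y)$, $y\in\partial B$, partition the complement of $E(B)$. By (G1) and (G2), $E(B)$ is closed under the policy $B$. By (G3) it is reached from every state, so it contains all recurrent classes.

For a set $S$ of pairwise incomparable states, let $B_S$ consist of the states which are not at or above an element of $S$. This is the monotone policy with boundary $S$.

Call a monotone $B$ *certified at* $W$ if, for some $(g,h)$, all slacks are nonnegative and those used by $B$ on $E(B)$ vanish. A certified policy is optimal.

**Proposition 1.** *For a descendant project, any costs and any $W$, some monotone policy is certified at $W$.*

*Proof.* Let $A$ be conserving and put $A^\circ=\{x:\bar\Gamma(x)\subseteq A\}$. This is a down-set, and no state of $\partial A^\circ$ lies in $A$. So $A^\circ$ agrees with $A$ on $E(A^\circ)$ and is certified. ∎

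Certificates also survive limits.

**Lemma 3.** *Let $P_k$ and $P$ be descendant for the same order, with the data of $P_k$ converging to those of $P$. If each $P_k$ has an increasing family of certified policies $B_k(W)$, $W\in\mathbb R$, then so has $P$.*

*Proof.* Apply Helly's selection theorem to the indicators of $\{W:x\in B_k(W)\}$. Along a subsequence, for each $W$, the set $B_k(W)$ eventually equals some $B(W)$, and $B(W)$ is increasing.

Fix $W$ and take certificates $(g_k,h_k)$ with $\max h_k=0$. The $g_k$ are cost rates and hence bounded. Nonnegativity of the slacks gives
$$h_k(x)\le K+p_k^\alpha(x,y)h_k(y)$$
for both actions $\alpha$ and all $x,y$, with $K$ independent of $k$. Since $P$ is communicating, a lower bound propagates from a maximiser of $h_k$ to every state. Thus the $h_k$ are bounded, and any limit point certifies $B(W)$. ∎

### 3.2. A sufficient condition for indexability

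Our condition involves only $p^a$, $p^b$ and $R$. Recall $u$ and $v$ from (1).

**Condition 1.** *For every $x\in\Omega$, every pair $(g,h)$ with*
$$v\ge0\text{ on }\Omega,\qquad v=0\text{ on }\bar\Gamma(x),\qquad u\ge0\text{ on }E(\bar\Gamma(x)) \tag{4}$$
*has $u(x)>0$.*

For each $x$, this says that the linear system consisting of (4) and $u(x)=0$ is infeasible. It can therefore be checked in polynomial time, although there may be exponentially many monotone policies. Taking $(g,h)=(0,0)$ shows that it implies $R>0$.

**Theorem 1.** *Let $P$ be descendant for a forest order. Suppose that its monotone policies are unichain and that Condition 1 holds. Then $P$ is indexable for all costs, and the increasing family of optimal policies may be taken monotone. The conclusion also holds if $P$ is merely a limit of projects which satisfy these hypotheses for the same order.*

The proof rests on a maximum principle and a continuation argument.

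**Lemma 4.** *Assume Condition 1 and let $B$ be monotone. If $v\ge0$ on $\Omega$, $v=0$ on $B$ and $u\ge0$ on $\partial B$, then $u>0$ on $B$.*

*Proof.* For $\lambda\in[0,1]$, the pair $(\lambda g,\lambda h)$ has $v_\lambda=\lambda v$ and $u_\lambda=(1-\lambda)R+\lambda u$. So $u_\lambda\ge0$ on $\partial B$, and $u_0>0$. If the lemma fails, take the least $\lambda$ for which $u_\lambda(x)=0$ at some $x\in B$. Since $E(\bar\Gamma(x))\subseteq E(B)$, this pair satisfies (4), contradicting Condition 1. ∎

**Lemma 5.** *If the monotone policies are unichain and Condition 1 holds, then $u^B>0$ on $B$ for every monotone $B$.*

*Proof.* The policy $\Omega$ is monotone, so $p^b$ has a single recurrent class $D$. At most one state $y^*\in\partial B$ has $D\subseteq U(y^*)$. If there is one, put $S_1=\{y^*\}$ and $\Omega'=\Omega\setminus U(y^*)$. Otherwise put $S_1=\emptyset$ and $\Omega'=\Omega$. Let $S_0=\partial B\setminus S_1$.

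For $t\in[0,1]$, consider the policy on $\Omega'$ which is active on $S_1$, active with probability $t$ on $S_0$, and passive elsewhere. The set $\Omega'$ is closed under it. We check that it is unichain.

- If $t<1$, following passive paths shows that $y^*$, or any fixed state of $D$ when there is no $y^*$, is accessible from all of $\Omega'$.
- If $t=1$, the policy agrees with $B$ on $E(B)$. From any state of $U(y)$, $y\in S_0$, some passive path leaves $U(y)$, because $D\not\subseteq U(y)$. On leaving, it enters $E(B)$.

The normalised potential $(g,h)$ on $\Omega'$ is therefore continuous in $t\in[0,1]$. It has $g\ge0$, $v=0$ on $\Omega'\setminus\partial B$ and $u=0$ on $S_1$. With $w_t=u+v$, it also has
$$u=(1-t)w_t,\qquad v=tw_t\qquad\text{on }S_0. \tag{5}$$

If $y^*$ exists, extend $h$ to $U(y^*)$ by putting $h=-K$ on $D$ and solving $h=p^bh$ on $U(y^*)\setminus D$. This leaves the relations above unchanged and gives $v=g\ge0$ on $U(y^*)$. A passive path from $y^*$ to $D$ remains in $U(y^*)$ after its last visit to $y^*$. Hence $p^bh(y^*)\to-\infty$ as $K\to\infty$, and we choose $K$ so that $v(y^*)\ge0$.

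We claim that $w_t>0$ on $S_0$ for all $t$. At $t=0$ this follows from Lemma 4 applied to $B_{S_1}$. If the claim fails, take the least $t$ for which $w_t(x)=0$ at some $x\in S_0$. By (5), $v\ge0$ on $\Omega$ and $u\ge0$ on $\partial B$. Moreover $v=0$ on $B_{\partial B\setminus\{x\}}$, which contains $x$. Lemma 4 gives $u(x)>0$, contradicting $w_t(x)=0$.

At $t=1$ we therefore have $v\ge0$ on $\Omega$, $v=0$ on $B$ and $u=0$ on $\partial B$. So $(g,h)$ is the potential of $B$ on $E(B)$, and Lemma 4 gives $u^B>0$ on $B$. ∎

*Proof of Theorem 1.* Fix the costs and a minimal state $o$. Let $P_\varepsilon$ move to $o$ with probability $\varepsilon$ under either action, and otherwise move as $P$ does. It is descendant for the same order. By Lemma 5 and continuity of potentials, for small $\varepsilon$ it too has $u^B>0$ on $B$ for every monotone $B$.

Apply Lemma 1 to $P_\varepsilon$ and put $B_i=A_i^\circ$. The policies $A_i$ and $B_i$ agree on the closed set $E(B_i)$, so $u^{A_i}=u^{B_i}>0$ on $B_i$. Hence $B_i\subseteq A_{i+1}$. Since $B_i$ is a down-set, $B_i\subseteq B_{i+1}$.

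As in Proposition 1, $B_i$ is certified on $[W_i,W_{i+1}]$. Thus $P_\varepsilon$ has an increasing certified family, and by Lemma 3 so has $P$. A second application of Lemma 3 proves the last assertion. ∎

Condition 1 can often be verified by comparing two policies per state. Let $B_x^-$ be the monotone policy with boundary $\{x\}$, and $B_x^+$ the one whose boundary consists of the children of $x$. Write $\mu_x^\pm$ for their stationary distributions. We use the requirement
$$\mu_x^-(x)>0,\qquad \mu_x^-(z)\ge\mu_x^+(z)\quad\text{for all }z\text{ incomparable with }x. \tag{6}$$

**Corollary 1.** *Let $P$ be descendant, with unichain monotone policies, and let (6) hold for every $x$. If $R^{B_x^-}\ge R^{B_x^+}$ for every $x$, then $P$ is indexable for all costs.*

*Proof.* Let $(g,h)$ satisfy (4). Subtracting the two instances of (2) gives
$$\mu_x^-(x)u(x)=R^{B_x^-}-R^{B_x^+}+\sum_{y\text{ child of }x}\mu_x^+(y)u(y)+\sum_{z}\{\mu_x^-(z)-\mu_x^+(z)\}v(z),$$
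where $z$ runs over the states incomparable with $x$. Both sums are nonnegative, so strict resource inequalities imply Condition 1.

For the general case, work down from the maximal states to choose $R'>0$ with
$$\mu_x^-(x)R'(x)>\sum_{y\text{ child of }x}\mu_x^+(y)R'(y)\qquad\text{for all }x.$$
The inequalities are strict for $R+\varepsilon R'$, and Theorem 1 applies to the limit. ∎

For positive charges, the hypothesis may be placed on the costs instead of the resource. A similar rescaling of the charge is used in [8].

**Corollary 2.** *Let $P$ be descendant, with unichain monotone policies, and let (6) hold for every $x$. If $C^{B_x^-}\le C^{B_x^+}$ for every $x$, then, for every resource function, there is an increasing family of optimal policies over $W>0$.*

*Proof.* Solve $g_0+h_0=C^b+p^bh_0$ and put $\Delta=C^b-C^a+(p^b-p^a)h_0$. Regarding $\Delta$ as a resource function, we have $C^A(x)=g_0-\Delta^A(x)$ for every policy $A$. So $\Delta^{B_x^-}\ge\Delta^{B_x^+}$. Induction down from the maximal states shows that this forces $\Delta\ge0$.

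For $W>0$, minimising $C^A+WR^A$ is the same as minimising $R^A-W^{-1}\Delta^A$. Apply Corollary 1 with active cost $R$, passive cost $0$, resource $\Delta$ and the increasing charge $-1/W$. ∎

### 3.3. Necessity and the construction of the indices

**Theorem 2.** *Let $P$ be descendant, and suppose that every monotone policy $B$ is irreducible on $E(B)$.*

(i) *$P$ is indexable for all costs if and only if $R^B\ge R^{B'}$ for all monotone $B\subseteq B'$.*

(ii) *The following are equivalent: Condition 1 holds; $R^B>R^{B'}$ for all monotone $B\subsetneq B'$; $P$ is stably indexable.*

(iii) *Under the conditions in (ii), put $B_0=\emptyset$ and, while $B_{k-1}\ne\Omega$,*
$$W_k=\min_{B\supsetneq B_{k-1}}\frac{C^B-C^{B_{k-1}}}{R^{B_{k-1}}-R^B},$$
*where $B$ is monotone. Let $B_k$ be the union of the minimisers. Then an index is given by the value $W_k$ on $B_k\setminus B_{k-1}$.*

*Proof.* (i) Any inclusion of down-sets is a succession of steps $B\subset B\cup\{x\}$ with $x\in\partial B$. The state $x$ is recurrent under both policies, so necessity follows from Lemma 2.

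For sufficiency, fix $W$ and a solution of the optimality equation. By irreducibility, a monotone $B$ is optimal exactly when the slacks it uses on $E(B)$ vanish. In a forest,
$$E(B\cup B')=E(B)\cup E(B'),$$
so the optimal monotone policies are closed under unions. Let $B(W)$ be the largest. By hypothesis it has the least resource rate among them. It therefore remains optimal up to and including the next breakpoint of the piecewise linear function $\min_B(C^B+WR^B)$. Hence $B(W)$ is increasing.

(iii) In the strict case, $B(W)=\emptyset$ for sufficiently negative $W$. The next breakpoint is always the first charge at which a larger monotone policy ties with the current one. At that charge, $B(W)$ is the union of the policies which tie. This is the stated recursion.

(ii) For $x\in\partial B$, the difference $R^B-R^{B\cup\{x\}}$ is linear in $R$, and the coefficient of $R(x)$ is $\mu^B(x)>0$. Strict decrease also forces $R>0$, since $R^{B_x^-}=\mu_x^-(x)R(x)$. So (i) shows that strict decrease and stable indexability are equivalent. Condition 1 implies strict decrease, by Lemma 5 and (3).

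Now assume strict decrease, and suppose that $(g,h)$ satisfies (4) with $u(x)=0$. Put $E=E(\bar\Gamma(x))$ and $Y=\partial\bar\Gamma(x)$. The chain $p^b$ is irreducible, so we may redefine $h$ off $E$ to make $v=0$ there. Since $v$ was nonnegative, this lowers $h$. It changes neither $u$ on $E$ nor $v$ on $\bar\Gamma(x)$, and it does not decrease $v$ on $Y$.

For $t\in[0,1]^Y$, let $\pi_t$ be active with probability $t_y$ at $y\in Y$ and passive elsewhere. Since $u,v\ge0$ on $Y$, we can choose $t^*$ with $t^*_yu(y)=(1-t^*_y)v(y)$ for all $y\in Y$. Then $(g,h)$ satisfies the potential equations of $\pi_{t^*}$.

At a vertex $t=\mathbf 1_S$ of the cube, $\pi_t$ agrees with $B_S$ on $E(B_S)$, and reaches that set from every state. So $x$ is accessible from every state under each vertex policy, and hence under every $\pi_t$. Let $u_t$ come from the potential of $\pi_t$. At a vertex, $u_t(x)=u^{B_S}(x)$. This is positive by (3), applied to $B_S$ and $B_S\setminus(U(x)\cup\{x\})$.

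By Cramer's rule, $u_t(x)=\Phi(t)/\Psi(t)$, where $\Psi$ is the determinant of the normalised potential equations and $\Phi$ is a bordered determinant. Each $t_y$ occurs in just one row, so $\Phi$ is affine in each coordinate. The function $\Psi$ never vanishes on the cube and so has constant sign. Since $\Phi$ has that sign at every vertex, it has it throughout. Thus $u(x)=u_{t^*}(x)>0$, a contradiction. ∎

The recursion in (iii) is the analogue for forests of [9, Algorithm 1].

### 3.4. Examples

**Example 1.** (*The line.*) On $\{0,\dots,N\}$, the policies $B_x^-$ and $B_x^+$ have thresholds $x$ and $x+1$. Threshold policies are unichain, the threshold state is recurrent, and no states are incomparable. So (6) is automatic and Corollary 1 is [9, Theorem 1(i)]. Corollary 2 adds that, over positive charges, no assumption on $R$ is needed when the cost rate increases with the threshold.

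The order cannot be ignored here. Let the passive chain cycle through $0,1,2$. Let activation lead to $0$, except that from $1$ it does so with probability $1/4$ and otherwise leaves the state unchanged. Take $R=(5,1,1)$. The threshold resource rates are $5,\ 4/5,\ 1/3,\ 0$, so the project is indexable for all costs.

However, the policy $\{1\}$ has potential $g=5$, $h=(0,-9,-4)$, so that $u^{\{1\}}(1)=-7/4$. Arguments which need positive marginal workloads under every policy do not apply.

**Example 2.** (*Repair along a branch.*) Let $\Omega$ be a rooted tree. The passive action moves to each child with positive probability, and may also stay put or move to any ancestor. The active action stays put or moves to an ancestor, with an arbitrary state-dependent law. Suppose that the root has positive probability after every activation and after every passive step from a leaf. Then each monotone $B$ is irreducible on $E(B)$. Theorem 2 characterises indexability for all costs and decides stable indexability in polynomial time.

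**Example 3.** (*Competing modes of wear.*) Let the tree begin with a trunk $0\prec\dots\prec n$, with all other states above $n$. On the trunk the dynamics are as in Example 1, except that $n$ may have several children. Above $n$, activation returns the machine to the trunk with an arbitrary state-dependent law. The passive action either moves to a child or causes a failure, which also leads to the trunk. Every child has positive probability. All monotone policies are then unichain.

Let $T(z)$ be the mean passive time from a trunk state $z$ to $n$, with $T(n)=0$, and put
$$m^\alpha(x)=1+\sum_{z\preceq n}p^\alpha(x,z)T(z).$$
Suppose that, for $x\succ n$,
$$m^a(x)\le m^b(x)+\sum_{y\text{ child of }x}p^b(x,y)\,m^a(y).$$
Then the mean return time to $n$ is no greater under $B_x^-$ than under $B_x^+$. Each state incomparable with $x$ has the same expected number of visits per cycle under both policies, so (6) holds. By Corollary 1, one resource inequality per state is enough for indexability for all costs.

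## 4. Dispensing with the order: imperfect repair and complexity

### 4.1. Imperfect repair with general deterioration

Under the trivial order, Condition 1 says that if $u,v\ge0$ on $\Omega$, then $u+v>0$ on $\Omega$. We verify it for approximations to a class of projects with no skip-free structure.

**Theorem 3.** *Suppose that $p^b$ has one recurrent class, that $R\ge p^bR$ (for example, $R$ is constant), and that*
$$(I-p^b)\,p^a=M\,(I-p^b) \tag{7}$$
*for a nonnegative matrix $M$ whose row sums are at most $1$. Then $P$ is indexable for all costs.*

*Proof.* For $0<t<1$, let $P_t$ have active matrix $p_t^a=tp^a+(1-t)p^b$ and resource $R_t=R+1-t>0$. Every policy for $P_t$ is unichain, and (7) holds with $M_t=tM+(1-t)p^b$. By Theorem 1, it suffices to verify Condition 1 for $P_t$.

Apply $I-p^b$ to the definition of $u$ and use $(I-p^b)h=v-g$. This gives
$$u+v=(R_t-p^bR_t)+g\,(\mathbf 1-M_t\mathbf 1)+p^bu+M_tv. \tag{8}$$
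Suppose that $u,v\ge0$. Then $g\ge0$, because $g$ is the mean of $v$ under the passive stationary distribution. So (8) implies
$$u+v\ge(1-t)\,p^b(u+v).$$

If $u+v$ vanishes at some state, it therefore vanishes on the passive recurrent class $D$, and $g=0$. Then $h-p^bh=v\ge0$, so the set of minimisers of $h$ is closed under $p^b$ and contains $D$. For $z\in D$ we obtain
$$u(z)=R_t(z)+p_t^ah(z)-h(z)>0,$$
a contradiction. ∎

Restart from a fixed law is the case $M=0$, which gives the average cost form of the restart result in [1]. The matrices $p^a$ satisfying (7) for a given $p^b$ form a convex set, closed under products, which contains $I$ and $p^b$. Repairs which fail with a fixed probability, as in [3], are therefore included. So are the following state-dependent repairs.

**Example 4.** (*Virtual age.*) Let $(Y_j)$ be a passive copy of the machine, started from a law $\nu$. Let $T_x$, $x\in\Omega$, be stopping times with finite means. A repair in state $x$ produces a machine distributed as $Y_{T_x}$. This combines Kijima's virtual age [10] with the stopping distributions of Rost [17]. Assume that
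$$T_y\ge T_x\ \text{ whenever }p^b(x,y)>0,\qquad \sum_yp^b(x,y)\,\mathbb ET_y\le\mathbb ET_x+1 .$$
In words, postponing a repair by one period leaves the repaired machine no younger, and older by at most one period on average.

Let $L(x,z)$ be the expected number of visits of $Y$ to $z$ before $T_x$. Dynkin's formula gives
$$p^a=\mathbf 1\nu-L(I-p^b),$$
so (7) holds with $M=p^bL-L$. The two assumptions make $M$ nonnegative with row sums at most $1$.

For instance, the state may consist of a truncated age $k$ and a condition which evolves by any Markov law, with $T_x=\lfloor\alpha k\rfloor$ for some $\alpha\in[0,1)$. If the project is communicating, $p^b$ is unichain and $R$ is constant, then it is indexable for all costs.

### 4.2. The complexity of the general problem

The polynomial test in Theorem 2 relies on the order to identify which states a policy can reach. Without that information the problem is hard.

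**Theorem 4.** *It is coNP-hard to decide whether a project with rational data is indexable for all costs, and coNP-hard to decide whether it is stably indexable. Both statements hold even if every policy is unichain and activation always resets the project to one fixed state.*

*Proof.* Given a directed graph, a source $\sigma$, a sink $f$ and pairs of vertices $\{y_i,z_i\}$, $1\le i\le k$, it is NP-complete to decide whether some path from $\sigma$ to $f$ contains at most one vertex of each pair [5]. Call such a path *admissible*.

We may assume that the pairs are disjoint, by stretching vertices into paths. Adding a new source and sink, we may assume that these lie in no pair and that $f$ has no outgoing edge. After discarding unreachable vertices and trivial instances, we may assume that $k\ge1$ and that all $n\ge4$ vertices are reachable from $\sigma$.

Let $\varepsilon=1/(10kn)$. The states are the vertices and a new state $0$, to which activation always leads. The passive moves are as follows.

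- From $0$, move to $\sigma$ with probability $\varepsilon$, and otherwise stay.
- From $f$, move to each $y_i$ with probability $1/k$.
- From any other vertex $x$, follow each outgoing edge with probability $\varepsilon$. With the remaining probability, move to $z_i$ if $x=y_i$, and to $0$ if $x$ is not one of the $y_i$.

Put $R(f)=1-1/(2k)$ and $R=1$ elsewhere. The project is communicating. Under every policy, $0$ is visited within three steps with probability at least $(1-n\varepsilon)^2\ge0.81$.

Fix a policy $A$. Starting from $x$, let $\tau(x)$ be the mean time until the next visit to $0$, and let $r(x)$ be the mean resource used before it. Then $1\le\tau\le6$ and $r\le1$. Also $R^A\le\varepsilon$ if $0\in A$. The potential is $h=r-R^A\tau$, with $h(0)=0$, so
$$u^A(x)=R(x)-r(x)+R^A\{\tau(x)-1\}. \tag{9}$$

*Case 1: an admissible path exists.* Let $A$ consist of $0$ and the vertices of the path. Every pair has an active member, so $r(f)\ge1-n\varepsilon$. By (9),
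$$u^A(f)\le-\frac1{2k}+(n+5)\varepsilon<0 .$$
The state $f$ is recurrent under both $A$ and $A\setminus\{f\}$. By (3) and Lemma 2, the project is not indexable for all costs.

*Case 2: no admissible path exists.* For any policy $A$, let $A^*$ be the set of its passive states which are accessible from $0$. We claim that $u^A>0$ on $A^*$.

Take $x\in A^*$ with $x\ne f$. If $r(x)<1$, then (9) is positive. If $r(x)=1$, then $\tau(x)\ge2$ and $R^A>0$, and (9) is again positive.

If $f\in A^*$, consider a shortest passive path from $0$ to $f$. Either it uses a move $y_i\to z_i$, or after its first step it is a path of the graph and so is inadmissible. In both cases some pair is entirely passive. Hence $r(f)\le1-0.81/k$ and $u^A(f)>0$. This proves the claim.

Now fix any costs and apply Lemma 1. The claim gives $A_i^*\subseteq A_{i+1}$. Each state of $A_i^*$ is reached from $0$ by a passive path within $A_i^*$, so $A_i^*\subseteq A_{i+1}^*$. The unichain policies $A_i^*$ and $A_i$ have the same recurrent class and agree on it. Thus the $A_i^*$ form an increasing optimal family.

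The argument uses finitely many strict inequalities which are linear in $R$, so the project is stably indexable. This completes the reduction for both problems. ∎
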